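# Greedy Is Optimal: Tight Lower Bounds for Stochastic and Relaxed Online Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-source uniform *survivable network design problem*, $T$ terminals arrive online, and each must be joined to a root by $k$ edge-disjoint paths. Dehghani, Ehsani, Hajiaghayi, Liaghat, and Seddighin [6] (ICALP'18) analyze greedy algorithms for this problem. They obtain ratio 4 for terminals drawn from a known distribution. They obtain logarithmic ratios for an unknown distribution, and for adversarial terminals when $k/2$ paths suffice. We determine how much better any online algorithm can do, even with randomization and unlimited running time.

For a known distribution, the optimal ratio over all $k$ is exactly 3. In the prophet model it is exactly 3 for each $k\ge2$. Against the cut LP, the optimal prophet ratio over all $k$ is exactly 4.

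For an unknown distribution and each $k\ge2$, the optimal ratio is $2\ln T+O(1)$, and the classic greedy algorithm is optimal up to an *additive* 0.39. With $s$ samples in advance, where $s\to\infty$ and $s=o(T)$, the optimal ratio is $1+2\ln(T/s)+o(1)$. We also show that the guarantees of both stochastic algorithms fail for non-uniform requirements and for general pairs.

Finally, suppose that $k\ge2$ and adversarial terminals need only $\ell$ paths, where $\lceil k/2\rceil\le\ell\le k$. On graphs of unrestricted size, the optimal ratio is $\frac{\ell-\lceil k/2\rceil}{\lfloor k/2\rfloor}T+O(\log T)$.

**Keywords and phrases** survivable network design, online, stochastic, greedy, lower bounds

## 1 Introduction

An instance of the *single-source uniform* survivable network design problem (SNDP) consists of a graph $G=(V,E)$ on $n$ vertices, costs $c:E\to\mathbb R^{\ge0}$, a root $r$, and an integer $k$. Terminals $v_1,\dots,v_T$ arrive one at a time. When $v_i$ arrives, the algorithm must enlarge its subgraph $H$ so that $v_i$ is *$k$-connected* to $r$, that is, joined to it by $k$ edge-disjoint paths. We assume that this is possible in $G$. Parallel edges are allowed, and subdividing them gives an equivalent simple graph.

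Let $opt(A)$ be the minimum cost of serving a list $A$ of terminals. Let $lp(A)\le opt(A)$ be the value of the cut relaxation

$$\min\Big\{\sum_e c(e)x_e:\ x\in[0,1]^E,\ \ x(\delta(S))\ge k\ \text{ whenever } r\notin S \text{ and } S\cap A\ne\emptyset\Big\}.$$

Jain [16] (Combinatorica'01) finds a solution of cost at most $2\,lp(A)$ in polynomial time.

For $k=1$, Imase and Waxman [15] (SIAM'91) show that the optimal competitive ratio is $\Theta(\log T)$. For higher connectivity, Gupta, Krishnaswamy, and Ravi [11] (SIAM'12) give an $\tilde O(k\log^3n)$-competitive algorithm. They also prove a lower bound of $\Omega(\min\{T,\log n\})$ for $k=2$. Dehghani et al. [6] study the *classic greedy* algorithm, which always buys a cheapest feasible augmentation. Its worst-case ratio is $\Omega(n)$, but they identify two settings in which greedy methods perform well.

**Partial Information Setting:** terminals are drawn independently. They come from one known distribution (*i.i.d.*), from known distributions $D_1,\dots,D_T$ (*prophet*), or from one hidden distribution (*unknown i.i.d.*). The ratio compares the expected cost of the algorithm with $OPT=\mathbb E[opt(v_1,\dots,v_T)]$, and we define $LP$ analogously. In [6], buying a backbone for a sample and then augmenting it greedily gives ratio 4 in the i.i.d. model. A reduction gives $\frac{8e}{e-1}+o(1)$ in the prophet model. In the unknown i.i.d. model, classic greedy has a logarithmic ratio.

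**No Information Setting:** terminals are adversarial, and the algorithm supplies only $k/2$ paths while the optimum supplies $k$. Here too, [6] proves a logarithmic ratio for greedy.

These results leave open whether a more elaborate algorithm could do substantially better. We give lower bounds that match the performance of greedy augmentation, including the leading constants.

### 1.1 Our Results and Techniques

Unless stated otherwise, instances are single-source and uniform. Algorithms know $G,c,r,k,T$, may be randomized, and have unlimited running time. We write $\mathcal H_T=\sum_{t\le T}1/t$.

Our contribution is the lower bounds. The matching upper bounds follow from known ideas, and we prove them in order to fix the constants.

#### 1.1.1 Online Stochastic SNDP

The ratio 4 of [6] has two parts: 2 for an approximate backbone and 2 for the augmentations. An exact backbone lowers the sum to 3. One might hope that the two parts cannot both be necessary on the same instance. We show that they can.

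▶ **Theorem 1.** *The optimal competitive ratio over all $k$ is exactly 3, in both the i.i.d. and the prophet model. More precisely:*

- *(a) In the prophet model, and hence in the i.i.d. model, some algorithm has expected cost at most $3\,OPT$. Some polynomial-time algorithm has expected cost at most $4\,LP$.*
- *(b) For every $T\ge3$ there is an i.i.d. instance with $k=\lceil T/2\rceil$ and $O(T^2)$ vertices on which every algorithm has ratio at least $3-O(T^{-1/2})$.*
- *(c) In the prophet model, for each $k\ge2$, no algorithm has ratio below 3, even for $T=3$.*
- *(d) In the prophet model with $k=1$, no algorithm guarantees expected cost $(4-\epsilon)LP$ for any fixed $\epsilon>0$.*

The idea is to make each edge of the optimum do three jobs. It serves a random terminal at each of its two ends, and it crosses a cut that the algorithm has to cover early. An online algorithm pays for each job separately.

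**Unknown i.i.d.** Suppose that the algorithm receives $s\ge0$ independent samples of the hidden distribution before the first demand. The samples need not be served. Let $R_k(s,T)$ be the optimal ratio over all graphs with requirement $k$.

▶ **Theorem 2.** *For all $k\ge2$, $s\ge0$, and $T\ge1$,*

$$1+\sum_{t=s+2}^{s+T}\frac{2(1-2^{-t})}{t}\ \le\ R_k(s,T)\ \le\ 1+\sum_{t=s+2}^{s+T}\frac{2}{\min\{t,T\}}.$$

*For $s=0$, classic greedy satisfies the upper bound.*

▶ **Corollary 3.** *Let $k\ge2$.*

- *(a) Without samples, classic greedy has ratio at most $2\mathcal H_T-1$, and every algorithm has ratio at least $2\mathcal H_T-2\ln2$.*
- *(b) If $s\to\infty$ and $s=o(T)$, then $R_k(s,T)=1+2\ln(T/s)+o(1)$.*
- *(c) Let $T\to\infty$ and $s/T\to\lambda>0$, and put $\rho=\max\{3,\,1+2\ln(1+1/\lambda)\}$. Then $\sup_kR_k(s,T)$ lies between $\rho-o(1)$ and $\rho+\frac14+o(1)$. For $\lambda\ge1$ it tends to 3.*

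The lower bound hides both ends of a single edge. A draw that reveals new information about either end almost always forces a new purchase, and the $t$-th draw does so with probability close to $2/t$. The graphs in Theorem 2 are large, but the leading constant can be approached at polynomial size.

▶ **Theorem 4.** *For every $\epsilon>0$, every $k\ge2$, and all large $T$, there is a multigraph on $T^{O_\epsilon(1)}$ vertices on which every algorithm for unknown i.i.d. demands, without samples, has ratio at least $(2-\epsilon)\ln T$.*

**Beyond uniform single-source demands.** The stochastic models of [6] use one root and one requirement. The two algorithms need both restrictions.

▶ **Theorem 5.** *For infinitely many $T$ there are i.i.d. instances on $T+1$ vertices with the following properties. Classic greedy has ratio $\Omega(T)$. Buying an exactly optimal backbone for $T$ samples and then augmenting greedily has ratio $\Omega(\log T)$. The demands can be taken to be single-source with requirements at most $T+1$, or general pairs with requirement 2.*

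Unlike our other lower bounds, Theorem 5 concerns only these two algorithms.

#### 1.1.2 Allowing Smaller Congestion

We also determine the price of each path beyond the $k/2$ supplied in [6].

▶ **Theorem 6.** *Let $k\ge2$, let $\ell$ be an integer with $\lceil k/2\rceil\le\ell\le k$, and put*

$$\sigma=\frac{\ell-\lceil k/2\rceil}{\lfloor k/2\rfloor}.$$

*Suppose that an algorithm must supply $\ell$ paths to each of $T$ adversarial terminals, and is compared with the optimum for $k$ paths. Greedy has ratio at most $\sigma T+4\mathcal H_T$. On graphs of unrestricted size, every algorithm has ratio at least $\sigma T$.*

Thus $\lceil k/2\rceil$ paths can be supplied at a ratio logarithmic in $T$, while one more path makes the ratio linear in $T$.

### 1.2 Further Related Work

Garg, Gupta, Leonardi, and Sankowski [8] (SODA'08) analyze the backbone method for i.i.d. Steiner tree. They prove the $\Omega(\log n/\log\log n)$ lower bound for unknown distributions that is quoted in [6]. The exchange of a sample with a real demand appears in boosted sampling [12] (STOC'04) and, for prophet covering problems, in [10] (SODA'24). Argue, Frieze, Gupta, and Seiler [1] (NeurIPS'22) study online Steiner tree when part of the input is sampled in advance. Lemma 8 below is a known connectivity lemma; see [3, 5, 11].

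The closest lower bounds hide a root-to-leaf path in a tree of free edges. This construction is due to Gupta et al. [11], and Theorem 6 adds edge multiplicities to it. Garg and Subramanian [7] weight the levels geometrically and obtain $\Omega(\log n)$ for tree augmentation in random order. Theorem 4 also uses geometric weights. A logarithmic random-order bound is known for Steiner tree as well [13]. What is new in Theorems 2 and 4 is the two-ended construction and the sharp value that it gives, rather than the logarithmic order.

Hajiaghayi and Seddighin [14] obtain ratios polylogarithmic in the size of the graph with connectivity loss $1+\epsilon$. Theorem 6 shows that the size of the graph cannot be replaced there by the number of demands. For Steiner forest, Gholami et al. [9] show that greedy has ratio $\Theta(\log T\log\log T)$.

## 2 Greedy Augmentation

In this section we prove the stochastic upper bounds. They all use the following algorithm.

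> **Algorithm 1: Greedy with a backbone**
>
> **Input:** An instance and a list $W$ of vertices.
>
> **Initial step:** Let $H$ be a subgraph that $k$-connects every vertex of $W$ to $r$.
>
> **When $v_i$ arrives:** Add to $H$ a cheapest edge set that makes $v_i$ $k$-connected to $r$.

Each augmentation is a minimum-cost flow computation. Let $a(v,A)$ be the minimum cost of $k$ edge-disjoint paths in $G$ from $v$ to the set $A\cup\{r\}$. It is zero if $v$ lies in this set, and it does not increase when $A$ grows.

▶ **Lemma 7.** *Suppose that $H$ $j$-connects every vertex of $A$ to $r$, and that $P$ consists of $j$ edge-disjoint paths from $v$ to $A\cup\{r\}$. Then $H\cup P$ $j$-connects $v$ to $r$.*

**Proof.** Consider a set $S$ with $v\in S$ and $r\notin S$. If $S$ meets $A$, then $H$ has $j$ edges in $\delta(S)$. Otherwise every path of $P$ leaves $S$. ◀

▶ **Lemma 8.** *For every list $W=(w_1,\dots,w_t)$ we have $\sum_i a(w_i,W_{-i})\le2\,lp(W)$, where $W_{-i}$ omits the $i$-th entry.*

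**Proof.** We use the theorem of Lovász [17] and Cherkassky [4]. Given edge capacities and a vertex set $Z$, there is a fractional packing of paths between distinct vertices of $Z$ with the following property. For every $z\in Z$, the paths ending at $z$ have total weight equal to the minimum cut between $z$ and $Z\setminus\{z\}$.

Take an optimal LP solution $x$ as the capacities, and let $Z=W\cup\{r\}$. Entries that are repeated or equal to $r$ contribute zero. For any other $w_i$, the paths ending at $w_i$ form a flow of value at least $k$ to $W_{-i}\cup\{r\}$, within unit capacities. By integrality of minimum-cost flows, this flow costs at least $a(w_i,W_{-i})$. Each path is counted at most twice, and the packing costs at most $lp(W)$. ◀

**Proof of Theorem 1(a).** Draw $w_i\sim D_i$ independently and run Algorithm 1. By Lemma 7, step $i$ costs at most $a(v_i,W_{-i})$. This quantity has the same distribution as $a(w_i,W_{-i})$. By Lemma 8, the augmentations cost at most $2\,LP$ in expectation. An optimal backbone has expected cost $OPT$, and Jain's backbone has expected cost at most $2\,LP$. ◀

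▶ **Lemma 9.** *The upper bound of Theorem 2 holds.*

**Proof.** When $v_1$ arrives, buy an optimal backbone for $v_1$ and $\min\{s,T-1\}$ of the samples. Its expected cost is at most $OPT$. Then continue greedily. For $s=0$ this is classic greedy.

Fix $i\ge2$ and put $t=\min\{s+i,T\}$. At least $t-1$ earlier draws have been served when $v_i$ arrives. Let $A$ consist of the first $t-1$ of them. Step $i$ costs at most $a(v_i,A)$. By symmetry among these $t$ draws and Lemma 8, its expectation is at most $\frac2t\,\mathbb E[lp(A,v_i)]$. Since $t\le T$, this is at most $\frac2t\,OPT$. ◀

## 3 Known Distributions

In this section we prove the lower bounds of Theorem 1. From now on, edges of cost zero are called *free* and all other edges are called *links*. We may assume that an algorithm owns every free edge. In Sections 3 and 4 all links cost 1, and $C$ denotes the total cost of the algorithm.

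Call step $t$ *lucky* if $v_t$ is an end of a link bought before that step. The next lemma limits the benefit of buying links in advance.

▶ **Lemma 10.** *Suppose that the two ends of each link have total probability at most $1/N$ under the distribution of $v_t$. Then step $t$ is lucky with probability at most $\mathbb E[C]/N$.*

**Proof.** The terminal $v_t$ is independent of the earlier purchases. Given these purchases, the probability is at most their number divided by $N$. Their number is at most $C$. ◀

For $k\ge2$, define a graph $B_N$ as follows. It has two hubs $u$ and $r$, a set $X$ of $N$ left leaves, and a set $Y$ of $N$ right leaves. Each left leaf has $k-1$ free edges to $u$, and each right leaf has $k-1$ free edges to $r$. There is a link $xy$ for every $x\in X$ and $y\in Y$.

▶ **Lemma 11.** *In $B_N$, serving a leaf requires a link at that leaf. Serving a left leaf also requires at least $k$ links in total. Conversely, a matching of at least $k$ links serves every leaf that it covers.*

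**Proof.** A leaf has only $k-1$ free edges, and no free edge leaves $X\cup\{u\}$. This proves the first two statements.

Now let $xy$ belong to the matching. For $x$, use the path $x,y,r$ together with the paths $x,u,x',y',r$ for $k-1$ other matching links $x'y'$. For $y$, use its $k-1$ free edges together with one path $y,x,u,x',y',r$. In both cases the parallel free edges let us choose the paths edge-disjoint. ◀

**Proof of Theorem 1(b).** Take $B_N$ with $N=T^2$ and $k=\lceil T/2\rceil$. Draw each terminal uniformly from $X\cup Y$.

Let $L$ be the number of draws in $X$. Some matching of size $\max\{k,L,T-L\}$ covers all terminals. Since $L$ is binomial with variance $T/4$, Lemma 11 gives

$$OPT\le k+\mathbb E|L-T/2|\le k+\sqrt T/2 .$$

Let $\tau$ be the index of the first draw in $X$, continuing the draws beyond $T$ if necessary. If $\tau\le T$, the algorithm owns at least $k$ links after step $\tau$. It then buys another link in every later step that is not lucky. Hence

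$$C\ \ge\ (k+T-\tau)\,\mathbf 1[\tau\le T]-\#\{\text{lucky steps}\}.$$

The variable $\tau$ is geometric with mean 2, so the first term has expectation

$$k+T-2-2^{-T}(k-2)\ \ge\ k+T-3\ \ge\ 3k-4 .$$

By Lemma 10, the expected number of lucky steps is at most $\mathbb E[C]/T$. Therefore

$$\frac{\mathbb E[C]}{OPT}\ \ge\ \frac{3k-4}{(1+1/T)(k+\sqrt T/2)}\ =\ 3-O(T^{-1/2}).\qquad◀$$

A large $k$ was needed above only to balance the two sides. In the prophet model we can balance them exactly.

**Proof of Theorem 1(c).** Add $k-1$ free edges between $u$ and $r$ to $B_N$. The three terminals are $u$, a uniform $x\in X$, and a uniform $y\in Y$.

The link $xy$ closes the cycle $r,u,x,y$, whose other three sides have multiplicity $k-1$. Every cut of this cycle has at least $\min\{k,2k-2\}=k$ edges. Thus $OPT=1$.

The algorithm must own a link after step 1. It buys another in each of steps 2 and 3 unless that step is lucky. By Lemma 10, $\mathbb E[C]\ge3-2\,\mathbb E[C]/N$. Let $N\to\infty$. ◀

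**Proof of Theorem 1(d).** Let $q\ge3$, and arrange $q^2$ layers in a cycle. Every $q$-th layer is a single vertex, called a *post*, and every other layer has $N$ vertices. Join consecutive layers completely by links. One post is the root. The other posts arrive first, followed by one uniform vertex from each remaining layer.

The root and the terminals form a cycle of $q^2$ links. Putting $x_e=1/2$ on this cycle shows that $LP\le q^2/2$.

The posts divide the graph into $q$ segments. A subgraph connecting the posts crosses at least $q-1$ segments completely, so it costs at least $q(q-1)$. Each of the remaining $q(q-1)$ steps requires a new link unless it is lucky. Lemma 10 gives

$$(1+q^2/N)\,\mathbb E[C]\ge2q(q-1).$$

With $N=q^3$ and $q\to\infty$, we obtain $\mathbb E[C]\ge(4-o(1))LP$. ◀

## 4 Unknown Distributions

In this section we prove Theorems 2 and 4. We fix a graph and choose the hidden distribution at random. The optimum will equal 1 for every choice, so it suffices to bound the average cost of an algorithm.

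Take two complete $b$-ary trees of depth $d$, called left and right, that share only their root $r$. Replace each tree edge by $k-1$ free edges. Add a link between every left leaf and every right leaf.

▶ **Lemma 12.** *A vertex $v\ne r$ is $k$-connected to $r$ if and only if some purchased link has an end in the subtree of $v$.*

**Proof.** Only $k-1$ free edges leave the subtree, so such a link is necessary. Conversely, the link closes a cycle through $v$ and $r$ whose other sides have multiplicity $k-1$. Every cut of this cycle has at least $k$ edges. ◀

We say that such a link *serves* $v$.

Choose a left leaf $x$ and a right leaf $y$ uniformly and independently, and fix a distribution $\mu$ on $\{1,\dots,d\}$. A draw from $D_{x,y}$ picks a uniform side and an independent depth from $\mu$. It returns the ancestor, at that depth, of the hidden leaf on that side. The link $xy$ serves every draw, so $OPT=1$.

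List the $s$ samples and then the $T$ terminals. A draw is a *record* if it is strictly deeper than every earlier draw on its side. Call step $i$ *critical* if $i=1$ or $v_i$ is a record, and let $K$ be the number of critical steps.

▶ **Lemma 13.** *Every algorithm satisfies $\mathbb E[C]\ge\frac{b-1}{b+1}\,\mathbb E[K]$.*

**Proof.** Condition on the coins of the algorithm and on the sides and depths of all draws. This fixes the critical steps. The leaves $x$ and $y$ remain strings of independent uniform digits from $\{1,\dots,b\}$. Count any purchase made before step 1 as part of step 1.

The purchases in step $i$ are determined by the digits revealed so far. On each side, these are the digits down to the greatest depth seen there. Condition on them, and consider a link bought in step $i$. It serves the $j$-th later record on the left only if its left end agrees with $x$ in at least $j$ specified unrevealed digits. This has probability at most $b^{-j}$, and the same holds on the right.

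The expected number of critical steps $i'\ge i$ whose terminal this link serves is therefore at most

$$1+2\sum_{j\ge1}b^{-j}=\frac{b+1}{b-1}.$$

By Lemma 12, the terminal of every critical step is served by a link bought in that step or earlier. Summing over the purchased links and taking expectations proves the lemma. ◀

It remains to count records. Put $p_j=\mu(\{j,\dots,d\})$. Each earlier draw prevents a draw of depth $j$ from being a record with probability $p_j/2$. Hence

$$\Pr[\text{draw } t\text{ is a record}]=\sum_{j=1}^d\mu(j)\,(1-p_j/2)^{t-1}.\tag{1}$$

**Proof of Theorem 2.** The upper bound is Lemma 9. For the lower bound, let $\mu$ be uniform. As $d\to\infty$, the right side of (1) tends to

$$\int_0^1(1-z/2)^{t-1}\,dz=\frac{2(1-2^{-t})}{t}.$$

Steps $2,\dots,T$ correspond to draws $s+2,\dots,s+T$, so $\mathbb E[K]$ tends to the claimed lower bound. Apply Lemma 13 and let $b\to\infty$. ◀

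**Proof of Corollary 3.** For $s=0$, the upper bound of Theorem 2 equals $2\mathcal H_T-1$. It exceeds the lower bound by $\sum_{t=2}^T2^{1-t}/t<2\ln2-1<0.39$. This proves (a).

For $s\le T-1$, the upper bound equals $1+2(\mathcal H_T-\mathcal H_{s+1})+2s/T$. It exceeds the lower bound by at most

$$\sum_{t\ge s+2}\frac{2^{1-t}}t+\sum_{j=1}^s\Big(\frac2T-\frac2{T+j}\Big)\ \le\ 2^{-s}+\frac{s(s+1)}{T^2}.$$

This proves (b).

For (c), the lower bound of Theorem 2 tends to $1+2\ln(1+1/\lambda)$. Theorem 1(b) also applies, because an algorithm that knows the distribution can generate its own samples. This gives the lower bound $\rho-o(1)$.

The upper bound tends to 3 for $\lambda\ge1$, and to $1+2\lambda+2\ln(1/\lambda)$ for $\lambda\le1$. Put $\lambda_0=1/(e-1)$. On $(0,\lambda_0]$, its excess over $\rho$ is $2(\lambda-\ln(1+\lambda))$, which is increasing. On $[\lambda_0,1]$ we have $\rho=3$, and the excess is decreasing. At $\lambda_0$ the excess is less than $0.247$. ◀

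**Proof of Theorem 4.** Fix $q\in(0,1)$, and let $d$ be the largest integer with $q^{d-1}\ge(2\ln T)/T$. Choose $\mu$ so that $p_j=q^{j-1}$ for $j\le d$. Then $\mu(j)\ge(1-q)p_j$.

With $s=0$, the critical steps are exactly the records. Summing (1) over $t\le T$ gives

$$\mathbb E[K]\ \ge\ 2(1-q)\sum_{j=1}^d\big(1-(1-p_j/2)^T\big)\ \ge\ 2(1-q)\,d\,(1-1/T).$$

We have $d=(1+o(1))\ln T/\ln(1/q)$ and $\ln(1/q)\le(1-q)/q$. Hence $\mathbb E[K]\ge(2q-o(1))\ln T$.

Choose constants $q$ and $b$ with $2q\frac{b-1}{b+1}>2-\epsilon$, and apply Lemma 13. The graph has $O(b^d)=T^{O_\epsilon(1)}$ vertices. ◀

▶ **Remark.** Theorem 4 of [6] states the ratio of classic greedy as $O(\log n)$. For unrestricted $T$ this has to be read as $O(\log T)$. To see this, take $k=2$, a free path $r,u_1,\dots,u_m$, and links $ru_i$ of cost $1+i/m$. Draw $u_i$ with probability proportional to $M^{-i}$. For large $M$ and then large $T$, with high probability all the $u_i$ appear, and their first appearances are in increasing order. Greedy then pays at least $m$, while the optimum is at most 2.

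## 5 Non-uniform Requirements and General Pairs

In this section we prove Theorem 5. We encode the covering of points by intervals, and choose costs that reward the backbone for leaving a long gap in its sample uncovered.

Let $T=3m$. Take vertices $u_1,\dots,u_{T+1}$ with $r=u_{T+1}$, and put $i$ free edges between $u_i$ and $u_{i+1}$. *Demand $i$* asks for $i+1$ paths from $u_i$ to $r$. We write $[a,b]$ for a link $u_au_{b+1}$.

▶ **Lemma 14.** *Demand $i$ is satisfied if and only if some purchased link $[a,b]$ has $a\le i\le b$.*

**Proof.** A cut separating $u_i$ from $r$ contains the $j$-th bundle of free edges for some $j\ge i$. It has at least $i+1$ free edges unless the $i$-th bundle is the only one it contains. In that case the cut is $\delta(\{u_1,\dots,u_i\})$. This cut lacks one edge, and the links crossing it are exactly the stated ones. ◀

For general pairs, use a single free edge between consecutive vertices, and let demand $i$ ask for two paths between $u_i$ and $u_{i+1}$. The same characterization holds, so the following proof covers both cases.

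**Proof of Theorem 5.** Demands are uniform on $\{1,\dots,T\}$. There are three kinds of links:

- singletons $[i,i]$ of cost 1, for every $i$;
- prefixes $[1,a]$ of cost $2+a/T$, for $m\le a\le2m$;
- suffixes $[a+1,T]$ of cost $3-a/T$, for $m\le a\le2m$.

A prefix and its complementary suffix cover every point, so $OPT\le5$. A greedy step covers an uncovered point by its singleton. Each point is requested with probability at least $1-1/e$, so classic greedy pays $\Omega(T)$ in expectation.

Now consider the $T$ samples for the backbone, and put $g=\lfloor(\ln T)/4\rfloor$. Choose $\lfloor m/g\rfloor$ disjoint blocks of $g$ consecutive points in $\{m+1,\dots,2m\}$. For large $T$, each block contains no sample with probability

$$(1-g/T)^T\ge e^{-2g}\ge T^{-1/2}.$$

These events have pairwise nonpositive covariance, since $1-2g/T\le(1-g/T)^2$. The expected number of empty blocks tends to infinity, so by Chebyshev's inequality some block is empty with probability $1-o(1)$. Also with probability $1-o(1)$, each outer third contains at least six distinct sampled points. Assume both events.

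Skipping the empty block gives a backbone of cost $5-g/T$. An optimal backbone therefore cannot cover an outer third by singletons, so it contains a prefix and a suffix. These cost more than 4 together, so it contains no other link. If they are $[1,a]$ and $[a'+1,T]$, their cost is $5-(a'-a)/T$. Optimality gives $a'-a\ge g$.

Thus the backbone leaves at least $g$ points uncovered. The real demands are independent of the samples, so the augmentations have expected cost at least $(1-o(1))(1-1/e)g=\Omega(\log T)$. ◀

## 6 Congestion Below Two

In this section we prove Theorem 6. Put $h=\lceil k/2\rceil$, so that $\sigma=(\ell-h)/(k-h)$. The upper bound interpolates between $h$ and $k$ paths. It uses the following packing theorem.

▶ **Theorem 15** ([6, Theorem 2], from [2]). *Suppose that all terminals are $k$-connected to $r$ in a graph $O$. Then there are trees $F\subseteq O$, each containing $r$ and all terminals, with weights $z_F\ge0$ summing to $k/2$, such that the trees containing any one edge have total weight at most 1.*

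▶ **Lemma 16.** *Greedy with target $\ell$ has ratio at most $\sigma T+4\mathcal H_T$.*

**Proof.** Let $O$ be an optimal solution for requirement $k$, and put $A_i=\{r,v_1,\dots,v_{i-1}\}$. For $y\in[0,k]$, let $f_i(y)$ be the minimum cost of a flow of value $y$ from $v_i$ to $A_i$ in $O$, with unit capacities. Set $f_i=0$ if $v_i\in A_i$. The function $f_i$ is nonnegative, convex, and linear between consecutive integers. By flow integrality and Lemma 7, step $i$ costs at most $f_i(\ell)$.

We first bound $\sum_if_i(k/2)$, following [6]. For a tree $F$ of Theorem 15, let $d_i(F)$ be the distance in $F$ from $v_i$ to $A_i$. Consider $r$ and the $j$ terminals with the largest values of $d_i(F)$. Their pairwise distances are at least the $j$-th largest value, and a closed walk of cost $2c(F)$ visits them all. That value is therefore at most $2c(F)/j$, and so $\sum_id_i(F)\le2\mathcal H_T\,c(F)$. Sending $z_F$ units in each tree gives

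$$\sum_if_i(k/2)\ \le\ \sum_Fz_F\sum_id_i(F)\ \le\ 2\mathcal H_T\,c(O).$$

Next, $f_i(h)\le2f_i(k/2)$. This is immediate for even $k$. For odd $k$ it follows from $2f_i(k/2)=f_i(h-1)+f_i(h)$.

Finally, convexity and $f_i(k)\le c(O)$ give

$$f_i(\ell)\ \le\ \sigma f_i(k)+(1-\sigma)f_i(h)\ \le\ \sigma\,c(O)+2f_i(k/2).$$

Summing over $i$ proves the lemma. ◀

**Proof of Theorem 6.** It remains to prove the lower bound. Take a complete $b$-ary tree of depth $T$ rooted at $r$, and replace each tree edge by $h$ free edges. Give each leaf $k-h$ unit-cost links to $r$. Choose a uniform leaf, and let $v_i$ be its ancestor at depth $i$.

The links of the chosen leaf serve all terminals. Indeed, $v_i$ has $h$ paths up the tree, and $k-h\le h$ further paths through that leaf. The optimum is therefore at most $k-h$.

Let $C$ be the total cost of an algorithm. After step $i$, it owns at least $\ell-h$ links with an end in the subtree of $v_i$. Given the history, $v_i$ is a uniform child of $v_{i-1}$, where $v_0=r$. Each link bought earlier thus has an end in this subtree with probability at most $1/b$. Hence step $i$ has expected cost at least $\ell-h-\mathbb E[C]/b$. Summing over the steps gives

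$$(1+T/b)\,\mathbb E[C]\ \ge\ T(\ell-h).$$

Divide by $k-h$ and let $b\to\infty$. ◀

## References

1. C. J. Argue, A. Frieze, A. Gupta, and C. Seiler. Learning from a sample in online algorithms. In *NeurIPS*, 2022.
2. R. Carr and S. Vempala. Randomized metarounding. In *STOC*, 2000.
3. C. Chekuri and N. Korula. A graph reduction step preserving element-connectivity and applications. In *ICALP*, 2009.
4. B. V. Cherkassky. A solution of a problem on multicommodity flows in a network. *Ekonomika i Matematicheskie Metody*, 13, 1977.
5. J. Chuzhoy and S. Khanna. Algorithms for single-source vertex connectivity. In *FOCS*, 2008.
6. S. Dehghani, S. Ehsani, M. Hajiaghayi, V. Liaghat, and S. Seddighin. Greedy algorithms for online survivable network design. In *ICALP*, 152:1–152:14, 2018.
7. M. Garg and A. Subramanian. Online connectivity augmentation. arXiv:2606.18160, 2026.
8. N. Garg, A. Gupta, S. Leonardi, and P. Sankowski. Stochastic analyses for online combinatorial optimization problems. In *SODA*, 2008.
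9. I. Gholami, I. Hajiaghayi, M. Hajiaghayi, and P. Jabbarzade. The tight competitive ratio of greedy for online Steiner forest. arXiv:2610.40569, 2026.
10. A. Gupta, G. Kehne, and R. Levin. Set covering with our eyes wide shut. In *SODA*, 2024.
11. A. Gupta, R. Krishnaswamy, and R. Ravi. Online and stochastic survivable network design. *SIAM Journal on Computing*, 41(6):1649–1672, 2012.
12. A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. In *STOC*, 2004.
13. A. Gupta and S. Singla. Random-order models. In *Beyond the Worst-Case Analysis of Algorithms*. Cambridge University Press, 2021.
14. M. Hajiaghayi and S. Seddighin. Online survivable network design with arbitrarily small connectivity loss. arXiv:2611.16521, 2026.
15. M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM Journal on Discrete Mathematics*, 4(3):369–384, 1991.
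16. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.
17. L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 28:129–138, 1976.
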